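# Bounds on the Degree of Boolean Extensions over Arrangements of Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bipartition of the cells of $n$ hyperplanes in $\mathbb R^d$ is a partial Boolean function, and Mayoraz showed that a polynomial of degree $d$ interpolates it. We ask what degree is needed if the polynomial must take the values $\pm1$ on the whole cube. The answer is governed by $\delta(n)$, the least degree of a Boolean function of sensitivity $n$. The worst-case degree is $\Theta(\delta(n))$ in dimensions 2 and 3, and within a logarithmic factor of $\delta(n)$ in every higher fixed dimension. It is always $O(n^{0.614}d^{0.386})$, and it is $o(n)$ exactly when $d=o(n)$. In dimensions 2 and 3 we also determine, up to a constant factor, the degree needed with at most $S$ terms, for every $S$ above a fixed polynomial in $n$. With polynomially many terms it lies between $\Omega(n/\log n)$ and $O(n/\log^{0.63}n)$.

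## 1 Introduction

A hidden layer of $n$ perceptrons with $d$ real inputs cuts $\mathbb R^d$ into cells and encodes each cell by a vector of $\{-1,+1\}^n$. Mayoraz [9] proved that any labelling of these vectors by $\pm1$ is interpolated by a polynomial of degree at most $\min\{d,n\}$, with no more terms than there are cells. The degree bound also appears in the work of Varchenko and Gelfand [16].

The argument of [9] is phrased in terms of *extensions*. An extension is a Boolean function $F:\{-1,+1\}^n\to\{-1,+1\}$ that agrees with the labelling. Its degree and its terms are those of its spectral representation

$$F(b)=\sum_{K\subseteq\{1,\dots,n\}}w_K\prod_{i\in K}b_i. \tag{1}$$

However, the linear system solved in [9] controls the polynomial only on vectors that encode cells. This is enough for the theorems stated there, but it does not produce an extension. In fact, the labelling that separates a convex pentagon from the other cells of its five lines has no extension of degree 2.

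What, then, is the degree of an extension? Equivalently, what degree does a high order perceptron need in order to output $\pm1$ on every binary input, without a threshold? Decision trees give no saving, since they must read all $n$ bits to recognize a convex $n$-gon.

We show that a polynomial saving is possible in every fixed dimension, and that its exponent is the one in the extremal problem of sensitivity versus degree. We also show that degree and number of terms, which are small simultaneously for interpolation, must be traded against each other for extensions.

## 2 Definitions and Notations

Logarithms are in base 2. Implied constants are absolute unless a parameter is said to be fixed.

An *arrangement* $\mathcal H$ is a list of $n\ge1$ distinct oriented hyperplanes in $\mathbb R^d$. Its *cells* are the components of their complement. We identify a cell with its sign vector and write $D_{\mathcal H}$ for the set of cells. The number $N$ of cells satisfies

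$$n+1\le N\le\sum_{i\le d}\binom ni .$$

Recall that $\sum_{i\le w}\binom ni\le(en/w)^w$ for real $1\le w\le n$. The closed half-spaces of [9] can create additional cells of lower dimension. These become ordinary cells when the half-spaces are slightly enlarged, so our bounds in terms of $n$ and $d$ cover that convention too.

A *wall* of a cell $z$ is an index whose hyperplane carries a facet of $z$. Flipping a wall of $z$ gives another cell, and every cell other than $z$ disagrees with $z$ on some wall of $z$. The largest number of walls of a cell is denoted by $\Delta$.

Let $E(\mathcal H)$ be the least $k$ such that every $f:D_{\mathcal H}\to\{-1,+1\}$ has an extension of degree at most $k$. Let $E(n,d)$ be its maximum over arrangements of $n$ hyperplanes in $\mathbb R^d$. Define $E(n,d,S)$ likewise, allowing only extensions with at most $S$ terms.

We use two classical facts. The first is the inequality of the Markov brothers [12]. If $G(q)=\sum c_rq^r$ has degree at most $k$ and $|G|\le1$ on $[0,1]$, then

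$$|c_r|\le\frac{(2k)^{2r}}{(2r)!}\le\Big(\frac{ek}{r}\Big)^{2r}\qquad(r\ge1). \tag{2}$$

The second concerns a Boolean function $F$ of degree $k\ge1$. The function $(1-F)/2$ has integer coefficients in the variables $(1-b_i)/2$, so all the numbers $2^{k-1}w_K$ are integers. Since $\sum w_K^2=1$,

$$2^{k-1}F\ \text{ is a sum of at most }4^{k-1}\text{ signed monomials.} \tag{3}$$

A coordinate is *sensitive* for $F$ at a point if flipping it there changes $F$. Let $\delta(m)$ be the least degree of a Boolean function having $m$ sensitive coordinates at some point. By restriction and negation, there is a function $g_m:\{0,1\}^m\to\{0,1\}$ of degree $\delta(m)$ that equals 0 at the origin and 1 at every unit vector.

The function $\delta$ is nondecreasing. Multiplying by a new variable gives $\delta(m+1)\le\delta(m)+1$, and composition gives $\delta(ab)\le\delta(a)\delta(b)$. Moreover,

$$\sqrt m\le\delta(m)\le3m^{\kappa},\qquad\kappa=\log_63=0.6131\ldots \tag{4}$$

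The lower bound is due to Nisan and Szegedy [10], with the constant of Tal [14]. The upper bound follows by composition from Kushilevitz's example $\delta(6)\le3$, reported in [11]. By submultiplicativity, $\delta(m)=m^{\alpha+o(1)}$ for some $\alpha\in[1/2,\kappa]$. The value of $\alpha$ is not known.

> **Lemma 2.1** Let $F$ be a Boolean function of degree $k$ with at most $S$ terms and with $\ell$ sensitive coordinates at some point. For $1\le m\le\ell$,
> $$S\binom{k}{\delta(m)}\Big(\frac m\ell\Big)^{\delta(m)}\ge1 .$$
> In particular, $\delta(64m)\ge2\delta(m)$.

**Proof:** Put $j=\delta(m)$. Choose a uniformly random set $M$ of $m$ of these $\ell$ coordinates, and fix all other coordinates to their values at the point. The restriction has degree at least $j$, so some term of $F$ always contains $j$ variables of $M$. For a given term, this has probability at most $\binom kj(m/\ell)^j$. The inequality follows.

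Now take $\ell=64m$ and $k=\delta(64m)$. By (3) we may take $S=4^k$, and we obtain $4^k2^k64^{-j}\ge1$. Hence $k\ge2j$. △

Set $\delta(0)=0$ and $\delta(t)=\delta(\lfloor t\rfloor)$ for real $t\ge0$. The lemma gives $\delta(t/64)\le\delta(t)/2$. Thus, for fixed $0<\theta<1$,

$$\sum_{i\ge0}\delta(\theta^it)=O(\delta(t)). \tag{5}$$

In the other direction, for $s,t\ge1$,

$$\delta(st)\le\delta(\lceil2s\rceil)\,\delta(t)=O(s^\kappa\delta(t)). \tag{6}$$

A *test* is a map from the whole cube to a finite set of answers. It has *degree* at most $a$ and *size* at most $\lambda$ if the indicator of each answer is a polynomial of degree at most $a$ with at most $2^\lambda$ terms.

A *strategy* for $D\subseteq\{-1,+1\}^n$ identifies an unknown $x\in D$ by applying tests, each chosen according to the previous answers. Its degree is the maximum, over $x\in D$, of the sum of the degrees of the tests applied. Its size is defined in the same way.

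> **Lemma 2.2** If $D$ has a strategy of degree $a$ and size $\lambda$, then every $f:D\to\{-1,+1\}$ has an extension of degree at most $a$ with at most $1+|D|2^\lambda$ terms.

**Proof:** For $x\in D$, let $A_x$ be the product of the indicators of the answers received on $x$. The runs on two distinct elements of $D$ apply the same tests until they receive different answers. So the functions $A_x$ have disjoint supports in the whole cube, and $F=-1+2\sum_{f(x)=1}A_x$ is the required extension. △

Our main test is the *probe* of a list of $s$ coordinates against a vector $z$, with block length $\beta$. The list may contain repetitions. Cut it into $\lceil s/\beta\rceil$ blocks of at most $\beta$ entries, and apply $g_{\lceil s/\beta\rceil}$ to the bits

$$\tfrac12\Big(1-\prod_{i\text{ in the block}}b_iz_i\Big).$$

The answer is 0 if $b$ and $z$ disagree on no entry of the list, and 1 if they disagree on exactly one. Substituting signed monomials for variables does not increase the number of terms. Hence, by (3), the probe has

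$$\text{degree}\le\min\{s,\ \beta\,\delta(\lceil s/\beta\rceil)\},\qquad\text{size}\le2\,\delta(\lceil s/\beta\rceil). \tag{7}$$

We take $\beta=1$ unless stated otherwise. If a list contains exactly one disagreement, it can be found by *bisection*: probe one half of the list, keep the half indicated by the answer, and repeat.

## 3 Main results

Gopalan et al. [4] observed that low degree interpolation from a Hamming ball usually fails to be Boolean. Huffstutler et al. [7] study completions of partial functions, including those that preserve the degree. Kothari's quantum algorithm for oracle identification [8] yields bounded polynomials of degree $O(\sqrt{nd})$ approximating any labelling of the cells, but these are not Boolean either.

The closest earlier technique is that of Srinivasan and Venkitesh [13, Lemma 15]. They simulate OR by random restrictions of a sensitive function, in the spirit of the isolation method of Valiant and Vazirani [15]. Our probes use the same idea. Combining their lemma with a union bound, binary search and the halving algorithm would give extensions of degree $O(\delta(n)\log^2n\log^2N)$, although we have not seen this stated. The theorems below remain sublinear for all $d=o(n)$, remove every logarithm in dimensions 2 and 3, and account for the number of terms. To our knowledge they are new.

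> **Theorem 3.1** For $2\le d\le n$,
> $$\max\{\delta(n),\ 0.3\sqrt{nd}\}\ \le\ E(n,d)\ =\ O\big(d\,\delta(n/d)\log(2n/d)\big).$$
> The upper bound holds for every partial Boolean function whose domain $D$ has at most $(en/d)^d$ elements.

**Proof:** We describe a strategy with stages $i=0,\dots,\lfloor\log n\rfloor$. At the start of stage $i$ we know a vector $z\in D$ within Hamming distance $w=n/2^i$ of $x$. Initially any $z\in D$ will do.

Let $X$ be the set of elements of $D$ within distance $w$ of $z$. Probe against $z$ a list of $s=\lceil n/(4w)\rceil$ independent uniform coordinates. This probe has degree at most $\delta(2^i)$.

Suppose that $y,y'\in X$ are at distance more than $w/2$. Let $U$ be the set of coordinates on which at least one of them differs from $z$, so that $|U|\le2w$. The probe separates $y$ and $y'$ if exactly one entry of the list lies in $U$ and they differ on that entry. This has probability at least

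$$s\cdot\frac{w}{2n}\Big(1-\frac{|U|}n\Big)^{s-1}\ge\frac18\Big(1-\frac{2w(s-1)}n\Big)\ge\frac1{16}.$$

By the union bound, some fixed family of $\lceil32\ln|X|\rceil$ probes separates all such pairs. Apply this family to $x$, and replace $z$ by an element of $X$ that gives the same answers. The new $z$ is within distance $w/2$ of $x$. After the last stage, $z=x$.

To bound the degree, put $R=n/d$. At every stage,

$$\log|X|\le\min\{d\log(eR),\ w\log(en/w)\}.$$

By the first bound and (5), the stages with $2^i\le R$ contribute $O(d\,\delta(R)\log(eR))$. If $2^i=tR$ with $t>1$, then $w=d/t$. By the second bound and (6), such a stage contributes

$$O\big(d\,\delta(R)\,t^{\kappa-1}\log(etR)\big).$$

Since $\kappa<1$ and $t$ doubles at each stage, these contributions also sum to $O(d\,\delta(R)\log(eR))$. Lemma 2.2 gives the upper bound.

For the lower bounds, identify $\mathbb R^d$ with the monic polynomials $\pi$ of degree $d$. Take the hyperplanes $\pi(i)=0$ for $i=1,\dots,n$, and put $r=\lfloor d/2\rfloor$. If $|I|\le r$, the polynomial

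$$\pi(t)=t^{d-2|I|}\prod_{i\in I}\big((t-i)^2-\tfrac14\big)$$

is negative on $I$ and positive on the rest of $\{1,\dots,n\}$. So every vector with at most $r$ negative entries is a cell.

Label each cell $b$ by $\prod_ib_i$, and let $F$ be an extension of degree $k$. All coordinates are sensitive at $(1,\dots,1)$, so $k\ge\delta(n)$.

Let $G(q)$ be the expectation of $F$ when each coordinate is $-1$ independently with probability $q$. Then $G$ has degree at most $k$ and is bounded by 1 on $[0,1]$. The probability of a vector with more than $r$ negative entries is a polynomial divisible by $q^{r+1}$. Hence $G(q)\equiv(1-2q)^n\pmod{q^{r+1}}$, and (2) gives

$$(2n/r)^r\le2^r\binom nr\le(ek/r)^{2r}.$$

Since $r\ge d/3$, we obtain $k\ge\sqrt{2nr}/e\ge0.3\sqrt{nd}$. △

In dimensions 2 and 3, the geometry allows us to remove the logarithm and to control the number of terms.

> **Theorem 3.2** There is a constant $C$ with the following property. Let $d\in\{2,3\}$, $n\ge d$ and $S\ge n^C$. Let $m$ be the largest integer such that $m\le n$ and $\delta(m)\le\log S$. Then
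> $$E(n,d,S)=\Theta\Big(n\,\frac{\delta(m)}m\Big).$$
> In particular, $E(n,2)$ and $E(n,3)$ are $\Theta(\delta(n))$. The lower bound holds for all $2\le d\le n$.

We need three lemmas. The first is the median argument used for searching in graphs [2].

> **Lemma 3.3** For every nonempty $X\subseteq D_{\mathcal H}$ there is a cell $z$ such that, on each wall of $z$, at most half of the elements of $X$ disagree with $z$.

**Proof:** Choose a cell $z$ minimizing the sum of the Hamming distances to the elements of $X$. If more than half of them disagreed on a wall, flipping that wall would give a cell with a smaller sum. △

The second follows the construction of conflict-free colorings by repeated removal of independent sets [3, 5].

> **Lemma 3.4** Let $d\le3$ and let $z$ be a cell with at most $\ell$ walls. Its walls can be partitioned into nonempty classes $I_0,I_1,\dots$, with $|I_t|\le(8/9)^t\ell$, so that the following holds. For each cell $x\ne z$, the last class containing a disagreement between $x$ and $z$ contains exactly one.

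**Proof:** Place the origin inside $z$ and write the hyperplane of wall $i$ as $\langle a_i,\xi\rangle=1$. The points $a_i$ are distinct, and we identify them with the walls.

Let $P$ be a set of these points. Call $\{a,a'\}\subseteq P$ a *leading pair* if some linear functional, injective on $P$, takes its largest value at $a$ and its second largest at $a'$. Then $a$ is a vertex of $\operatorname{conv}P$. Let $v$ be the number of vertices.

- If $a'$ is a vertex, an edge joins it to a vertex of larger value, which must be $a$. A polytope of dimension at most 3 has at most $3v$ edges.
- If $a'$ is not a vertex, fix a representation of $a'$ as a convex combination of at most four vertices. One of these has a larger value than $a'$ and must be $a$. So there are at most $4(|P|-v)$ pairs of this kind.

The graph of leading pairs therefore has at most $4|P|$ edges. By Turán's theorem it has an independent set of at least $|P|/9$ points. Let $P_0$ be the set of all walls, choose such an independent set $I_t$ for $P_t$, and put $P_{t+1}=P_t\setminus I_t$.

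Given $x\neq z$, choose a point $\xi$ in the open cell $x$ at which the values $\langle a_i,\xi\rangle$ are distinct. The disagreements are the walls with $\langle a_i,\xi\rangle>1$. If $I_t$ is the last class containing one, then all disagreements in $P_t$ lie in $I_t$. If there were two or more, the top two points of $P_t$ would form a leading pair inside $I_t$, a contradiction. △

The third lemma combines these facts with a greedy ordering due to Hegedűs [6], which is also used in [8].

> **Lemma 3.5** Let $d\le3$, let $\ell,m$ be integers with $\Delta\le\ell\le n$ and $1\le m\le\ell$, and put $\rho=\log N/\log(2\ell)$. Then $D_{\mathcal H}$ has a strategy of degree $O(\rho\,\ell\,\delta(m)/m)$ and size $O(\rho\,\delta(m)+\log N)$.

**Proof:** Note that $\rho\ge1/2$, because $N\ge\ell+1$. All probes will have block length $\beta=\lceil\ell/m\rceil$. We use two routines.

*Searching from a cell $z$.* Probe the classes of Lemma 3.4 against $z$, from last to first, until the answer is 1. If this never happens, then $x=z$. Otherwise the current class contains exactly one disagreement, and we find it by bisection.

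The lists probed form two sequences, the classes and the lists of the bisection. In each sequence, the list of index $t\geq0$ has length at most $\theta^t\ell$, where $\theta=8/9$. Apply (7).

- If $\theta^t\ell>\beta$, the probe has degree at most $\beta\,\delta(2\theta^tm)$ and size at most $2\delta(2\theta^tm)$.
- Otherwise it has degree at most $\theta^t\ell$ and size at most 2. There are $O(\log(2\ell))$ such probes, and their degrees sum to $O(\beta)$.

By (5) and (6), a search has degree $O(\beta\delta(m))$ and size $O(\delta(m)+\log(2\ell))$.

*Reading a set $J$ of coordinates.* The cells have at most $M=(|J|+1)^3$ distinct restrictions to $J$. A uniformly random monomial in the variables of $J$ separates two of them with probability $1/2$. So some $\lceil2\log M\rceil$ monomials separate them all. The test returning the values of these monomials determines $x$ on $J$. Each of its indicators is a product of $\lceil2\log M\rceil$ binomials in the variables of $J$. It therefore has degree at most $|J|$ and size $O(\log(2|J|))$.

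The strategy maintains a set $X$ containing $x$, initially $D_{\mathcal H}$. In each round, take $z$ from Lemma 3.3 and order its walls as follows. Let $X_j$ be the set of elements of $X$ whose first disagreement with $z$ is on the $j$th wall, and choose each wall in turn to maximize $|X_j|$. These sets are disjoint and their sizes are nonincreasing. Together with Lemma 3.3, this gives

$$|X_j|\le|X|/\max\{2,j\}.$$

Put $R=\lceil(2\ell)^{1/3}\rceil$. Read the first $2,4,16,256,\dots$ walls, squaring the number each time but never going beyond the first $R$. Stop when a disagreement appears or these walls are exhausted. The readings have total degree $O(R)$. There are two cases.

(a) The first disagreement is on wall $j\le R$. The readings have total size $O(\log(2j))$, since the last one involves at most $\max\{2,j^2\}$ walls. Replace $X$ by $X_j$.

(b) No disagreement appears. The readings have total size $O(\log(2\ell))$. Search from $z$. Either $x=z$ and we stop, or we find a disagreement on a wall $i$ beyond the first $R$. In the latter case, keep the elements of $X$ that agree with $z$ on the first $R$ walls and disagree on $i$. By the greedy choice, there are at most $|X_R|\le|X|/R$ of them.

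Since $X$ never becomes empty, there are at most $\log N$ rounds of type (a), and their values of $\log(2j)$ sum to at most $2\log N$. There are at most $1+\log N/\log R=O(\rho)$ rounds of type (b). The total size is therefore $O(\log N+\rho\,\delta(m))$, and the total degree is $O(R\log N+\rho\beta\delta(m))$.

Finally, $R\log N=O(\rho\sqrt\ell)$, whereas $\beta\delta(m)\ge\ell/\sqrt m\ge\sqrt\ell$ by (4). As $\beta\le2\ell/m$, the degree is $O(\rho\,\ell\,\delta(m)/m)$. △

**Proof of Theorem 3.2:** Apply Lemma 3.5 with $\ell=n$, so that $\rho\le3$. By Lemma 2.2, there is a constant $C_1\geq1$ such that, for each $1\le m'\le n$, every labelling has an extension of degree $O(n\delta(m')/m')$ with at most $2^{C_1(\delta(m')+\log n)}$ terms.

Fix an integer $a$ with $2^a\ge2C_1$, and take $m'=\max\{1,\lfloor m/64^a\rfloor\}$. By Lemma 2.1, $\delta(m')\le1+2^{-a}\log S$. The number of terms is thus at most $(2n)^{C_1}\sqrt S$, which is at most $S$ if $C=4C_1$. Since $m/(2\cdot64^a)\le m'\le m$, the degree is $O(n\delta(m)/m)$.

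For the lower bound, use the labelling from the proof of Theorem 3.1. Consider an extension of degree $k$ with at most $S$ terms. It has $n$ sensitive coordinates at one point, so if $m=n$ we have $k\ge\delta(n)$, as required.

If $m<n$, put $j=\delta(m)$. Then $\log S<\delta(m+1)\le2j$, and Lemma 2.1 gives

$$1\le4^j\Big(\frac{ek}j\Big)^j\Big(\frac mn\Big)^j .$$

Hence $k\ge n\delta(m)/(4em)$. Taking $S\ge\max\{2^n,n^C\}$ gives the statement about $E(n,d)$. △

The last theorem concerns each arrangement individually. Its first bounds do not involve the dimension.

> **Theorem 3.6** If $\mathcal H$ has $N$ cells and the largest number of walls of a cell is $\Delta$, then
> $$\max\Big\{\delta(\Delta),\ \tfrac13\log\frac N{\log N}\Big\}\le E(\mathcal H)=O\big(\delta(\Delta)\log N\big).$$
> If $d\le3$, then $E(\mathcal H)=O\big(\delta(\Delta)\log N/\log(2\Delta)\big)$.

**Proof:** Put $k=E(\mathcal H)$. Labelling a cell with $\Delta$ walls by $+1$ and all other cells by $-1$ shows that $k\ge\delta(\Delta)\ge1$.

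There are at most $(n+1)^k\le N^k$ monomials of degree at most $k$. The $2^N$ labellings have distinct extensions, so (3) gives $2^N\le(2N^k+1)^{4^{k-1}}$. Thus $N\le4^{k-1}(k+2)\log N\le8^k\log N$, which is the second lower bound.

The bound for $d\le3$ follows from Lemmas 3.5 and 2.2 with $m=\ell=\Delta$.

In arbitrary dimension, we start with a randomized strategy. Maintain a set $X\ni x$, initially $D_{\mathcal H}$, and a cell $z$ obtained from $X$ by a fixed rule satisfying Lemma 3.3. A round does the following for every power of two $s\le\Delta$:

1. Draw a list of $s$ independent uniform walls of $z$.
2. Bisect the list as though it contained exactly one disagreement.
3. Query the coordinate reached, by a test of degree 1.

By two applications of (5), a round has degree $O(\delta(\Delta))$. It *succeeds* if a queried coordinate disagrees with $z$. In that case we keep only the elements of $X$ that disagree with $z$ there, and we update $z$. Each success at least halves $X$, so there are at most $\log N$ successes. Once $z=x$, nothing changes.

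If $z\ne x$, let $p\ge1/\Delta$ be the fraction of the walls of $z$ on which they disagree. One of the lengths satisfies $1/(2p)<s\le1/p$. Its list contains exactly one disagreement with probability $sp(1-p)^{s-1}\ge1/(2e)>1/6$, and then the round succeeds. After $T=\lceil16\log N\rceil$ rounds,

$$\Pr[z\ne x]\le\Pr[\operatorname{Bin}(T,\tfrac16)\le\log N]\le N\,\mathbb E\,2^{-\operatorname{Bin}(T,1/6)}=N\Big(\frac{11}{12}\Big)^T<\frac1N .$$

By the union bound, the random lists can be fixed so that the strategy identifies every cell. Lemma 2.2 completes the proof. △

## 4 Simple usage of the results

For the pentagon of the introduction, every extension has degree at least $\delta(5)\ge\sqrt5>2$.

Consider next the board of go, encoded in [9] by 36 lines. Every subset of its 361 positions is interpolated in degree 2. Binary search on the row and on the column gives an extension of degree at most 10. An extension of the checkerboard labelling depends on all 36 variables, while a Boolean function of degree $k$ depends on at most $k2^{k-1}$ variables [10]. For this board, therefore, $5\le E(\mathcal H)\le10$.

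For $n$ arbitrary lines in the plane, or planes in space, the worst cases are as follows. In the last row, $A\ge C$ is fixed.

| Representation | Worst-case degree | Numerical bounds |
|---|---|---|
| Interpolation [9] | $d$ | 2 or 3 |
| Extension | $\Theta(\delta(n))$ | $\Omega(\sqrt n)$, $O(n^{0.614})$ |
| Extension with at most $n^A$ terms | $n/(\log n)^{1/\alpha-1+o(1)}$ | $\Omega(n/\log n)$, $O(n/\log^{0.63}n)$ |

The last row is the regime of polynomially many terms considered for threshold units by Bruck and Smolensky [1]. It follows from Theorem 3.2 and (4), since there $\delta(m)=\lfloor A\log n\rfloor$ for large $n$.

Theorem 3.1 gives $E(n,d)=n^{\alpha+o(1)}$ whenever $2\le d\le n^{o(1)}$. Thus no bipartition in these dimensions has a larger exponent than the indicator of a convex polygon. For all $2\le d\le n$, the same theorem gives

$$0.3\sqrt{nd}\le E(n,d)=O(n^{0.614}d^{0.386}),$$

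so $E(n,d)=o(n)$ if and only if $d=o(n)$.

The upper bound also applies without any geometry. Taking $d=\max\{2,\lceil\log|D|\rceil\}$ shows that *every partial Boolean function defined on $2^{o(n)}$ points has an extension of degree $o(n)$*. Apply this to $f\cdot\prod_ib_i$ and multiply the extension by $\prod_ib_i$. The result extends $f$, and all its terms have degree $n-o(n)$. So any $2^{o(n)}$ prescribed values can be completed to a Boolean function that remains balanced whenever $n-o(n)$ of its inputs are fixed.

Two gaps remain, apart from the value of $\alpha$. For fixed $d\ge4$, our bounds on $E(n,d)$ differ by a factor $O(\log n)$. For growing $d$, we do not know whether $d\,\delta(n/d)$ is a lower bound up to a constant factor.

## References

[1] J. Bruck and R. Smolensky. Polynomial threshold functions, $AC^0$ functions, and spectral norms. *SIAM J. Comput.*, 21:33–42, 1992.

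[2] E. Emamjomeh-Zadeh, D. Kempe and V. Singhal. Deterministic and probabilistic binary search in graphs. In *Proc. STOC*, 2016. arXiv:1503.00805.

[3] G. Even, Z. Lotker, D. Ron and S. Smorodinsky. Conflict-free colorings of simple geometric regions with applications to frequency assignment in cellular networks. *SIAM J. Comput.*, 33:94–136, 2003.

[4] P. Gopalan, N. Nisan, R. A. Servedio, K. Talwar and A. Wigderson. Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. arXiv:1508.02420, 2015.

[5] S. Har-Peled and S. Smorodinsky. Conflict-free coloring of points and simple regions in the plane. *Discrete Comput. Geom.*, 34:47–70, 2005.

[6] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proc. COLT*, 1995.

[7] T. Huffstutler, U. Kapshikar, D. Miloschewsky and S. Podder. A framework for ruling out quantum speedups. arXiv:2603.29256, 2026.

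[8] R. Kothari. An optimal quantum algorithm for the oracle identification problem. In *Proc. STACS*, 2014. arXiv:1311.7685.

[9] E. Mayoraz. Bounds on the degree of high order binary perceptrons. RUTCOR Research Report 44-95, 1995.

[10] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 4:301–313, 1994.

[11] N. Nisan and A. Wigderson. On rank vs. communication complexity. *Combinatorica*, 15:557–565, 1995.

[12] T. J. Rivlin. *Chebyshev Polynomials*. Second edition, Wiley, 1990.

[13] S. Srinivasan and S. Venkitesh. On the probabilistic degree of an $n$-variate Boolean function. arXiv:2107.03171, 2021.

[14] A. Tal. Properties and applications of Boolean function composition. In *Proc. ITCS*, 2013.

[15] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47:85–93, 1986.

[16] A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.*, 21:255–270, 1987.
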